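# Stealthily Biased Sampling for Linear Rules: A Phase Transition at Half Disclosure in a Gaussian Loan-Check Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker can claim to use a fair rule and publish $K$ of his $N$ records as evidence. Fukuchi, Hara, and Maehara showed that a carefully chosen benchmark can pass particular statistical tests although the real rule is unfair. We ask how large the benchmark can be if it must pass *every* test.

We answer this, up to constant factors, for their loan-check model with $d$ Gaussian auxiliary features. The real rule is a secret linear rule with demographic parity gap at least $\varepsilon$. The detector knows the feature distribution, the claimed rule, and $N$. Let $\eta=K/N-1/2$, and let $\varepsilon$ be at most a small constant times $\max\{|\eta|,d^{-1/4}\}$. The critical benchmark size is $\eta^2d/\varepsilon$ for $\eta\le-d^{-1/4}$, it is $\sqrt d/\varepsilon$ for $|\eta|\le d^{-1/4}$, and it is $1/(\eta^2\varepsilon)$ for $\eta\ge d^{-1/4}$. Thus the cost of an audit is linear in the dimension at any fixed disclosure rate below one half, and independent of the dimension above one half.

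## 1 Introduction

**Background.** Fukuchi, Hara, and Maehara [1] introduced *stealthily biased sampling*, in which an unfair decision-maker selects genuine records that look both fair and representative. They select the records by minimizing a Wasserstein distance, and their theoretical analysis concerns a detector who runs the Kolmogorov–Smirnov test. Lafargue et al. [2] developed entropic and transport projections for the same purpose and evaluated them empirically against several tests. Neither study determines what the best sampler achieves against the best detector.

Other work lets the auditor choose queries while the provider changes the model or its answers [3, 4, 5]. The attacker of [1] has less freedom. His decisions have already been made, and he can only withhold some of them.

**Limit of the Attack.** In the loan-check example of [1], a fair lender thresholds income and an unfair lender adds a bonus for one group. Suppose that a lender publicly claims to use the fair rule. This favors the detector: she knows the exact law of an honest benchmark, and one published decision that contradicts the claim exposes the fraud. The lender must withhold every such record without leaving a visible hole in the data.

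**Problem 1 (Limit of stealthy sampling, informal).** A lender uses a linear rule with parity gap at least $\varepsilon$ and publishes $K$ of $N$ records. For which $K$ and $N$ can the benchmark be indistinguishable from an honest one?

**Our Contributions.** We solve Problem 1 for $d$ Gaussian auxiliary features and a detector who knows $N$ (Theorem 4). Write $\eta=K/N-1/2$. For $\varepsilon\le c\max\{|\eta|,d^{-1/4}\}$, the answer has no logarithmic gaps:

| Disclosure | Order of the critical benchmark size |
|---|---|
| below half: $\eta\le-d^{-1/4}$ | $\eta^2d/\varepsilon$ |
| critical window: $-d^{-1/4}\le\eta\le d^{-1/4}$ | $\sqrt d/\varepsilon$ |
| above half: $\eta\ge d^{-1/4}$ | $1/(\eta^2\varepsilon)$ |

First, we construct an attack that works up to a constant fraction of the critical size. The whole benchmark is close to an honest one in total variation, so no test succeeds. The lender puts small secret weights on the auxiliary features and runs rejection sampling as though he did not know these weights. The main step is to order the records so that each is examined before its decision becomes too predictable. (Sections 3 and 4)

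Second, we show that no sampler, including that of [1], survives beyond a constant multiple of the critical size. Near one half, our detector uses a statistic that withholding records can move only toward rejection. (Section 5)

The closest quantitative results concern robust Gaussian mean testing. Narayanan [6] and Canonne et al. [7] showed that detecting a constant mean shift takes $\tilde\Theta(\sqrt d+\lambda^2d)$ samples when an adaptive adversary replaces a $\lambda$ fraction of them. The first two rows of the table have this form. Their lower bounds let the adversary insert points, which our lender cannot do, and their bounds lose logarithmic factors. Testing convex truncation without adaptive deletions is studied in [8]. Blanc and Valiant [9] showed that adaptive deletions can be polynomially stronger than oblivious ones.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\mathsf G$ for the standard normal distribution function. Unless stated otherwise, $C$ denotes an absolute constant that may change between lines. The term $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters.

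**Gaussian Measure on a Convex Set.** Let $u$ follow $\gamma$ conditioned on a convex set of positive measure, with mean $\mu$ and covariance $\Sigma$. The Brascamp–Lieb inequality [10] gives $\Sigma\preceq I$. Applied to exponential tilts, it gives $\mathbb Ee^{\langle y,u-\mu\rangle}\le e^{\|y\|^2/2}$. By Jensen's inequality, every event $E$ of positive probability then satisfies

$$\|\mathbb E[u\mid E]-\mu\|^2\le2\log(1/\mathbb P(E)).\tag{2.1}$$

By Prékopa's theorem (see [10]), the projection of $u$ on a unit vector satisfies the hypothesis of the next lemma. The lemma is a stability estimate of the type studied by Courtade and Fathi [11]. Appendix A includes a proof.

**Lemma 2.** Let $Y$ have density proportional to $e^{-y^2/2-J(y)}$, where $J:\mathbb R\to(-\infty,\infty]$ is convex. Then
$$\sup_y|\mathbb P(Y\le y)-\mathsf G(y-\mathbb EY)|\le1-\operatorname{Var}Y.$$

**Random Vectors.** We use three further facts.

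- If $\mathbb Ee^{\langle y,z\rangle}\le e^{\|y\|^2/2}$ for all $y$, and $0\preceq Q\preceq I$, then [12] gives
$$\mathbb P(z^\top Qz>2\operatorname{tr}Q+3t)\le e^{-t}.\tag{2.2}$$
- For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [13]. Hence the Gram matrix $\Gamma$ of its rows satisfies
$$\mathbb P\big(\|\Gamma-dI\|>15\sqrt{nd}\big)\le2e^{-2n}.\tag{2.3}$$
- By Wendel's theorem [14], $n$ independent points with a symmetric density on $\mathbb R^d$ lie in a common halfspace through the origin with probability $\mathbb P(\mathrm{Bin}(n-1,1/2)<d)$.

## 3 Algorithm for Undetectable Sampling

**Problem Formulation.** An applicant has features $x=(a,s,z)$ with independent components. The centered income $a$ is uniform on $[-1/2,1/2]$, the sensitive attribute $s$ is uniform on $\{\pm1\}$, and $z\sim N(0,I_d)$.

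A *linear rule* is $h(x)=\operatorname{sign}(w_0a+\langle w,z\rangle+w_1)$, where the coefficients may depend on $s$ and $\operatorname{sign}(0)=-1$. Its parity gap is
$$\mathrm{DP}(h)=\big|\mathbb P(h(x)=1\mid s=1)-\mathbb P(h(x)=1\mid s=-1)\big|.$$
The claimed rule is $h_0(x)=\operatorname{sign}(a)$, whose gap is zero. A record $(x,y)$ *agrees* if $y=h_0(x)$. An *honest benchmark* consists of $K$ independent records $(x,h_0(x))$.

An *$\varepsilon$-attack* first draws a rule $h$ from a distribution over linear rules with $\mathrm{DP}(h)\ge\varepsilon$. It then receives $N$ independent records $(x,h(x))$ and publishes $K$ of them, without alteration or repetition. The selection may depend arbitrarily on $h$ and the whole dataset.

A detector knows $d,\varepsilon,K,N$ and sees the benchmark. As in [1], a fair coin decides whether the benchmark is honest, and her *advantage* is the amount by which her success probability differs from $1/2$. Against a given attack, the best advantage is half the total variation distance between the two benchmark laws.

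**Problem 3 (Limit of stealthy sampling, formal).** Determine when some $\varepsilon$-attack makes every advantage small, and when one detector has advantage near $1/2$ against all $\varepsilon$-attacks.

Define
$$\eta=\frac KN-\frac12,\qquad\lambda=\max\{|\eta|,d^{-1/4}\},\qquad K^*=\begin{cases}\lambda^2d/\varepsilon,&\eta\le0,\\ 1/(\lambda^2\varepsilon),&\eta\ge0.\end{cases}$$
Both expressions equal $\sqrt d/\varepsilon$ when $|\eta|\le d^{-1/4}$.

**Theorem 4.** For every $\beta\in(0,1/2)$ there are $c_\beta,C_\beta>0$ such that the following hold for all $d\ge1$, $1\le K\le N$, and $\varepsilon\in(0,1]$.

(a) If $\varepsilon\le c_\beta\lambda$ and $K\le c_\beta K^*$, then some $\varepsilon$-attack produces a benchmark within total variation distance $\beta$ of the honest one.

(b) If $K\ge C_\beta K^*$, then one detector accepts the honest benchmark with probability at least $1-\beta$ and rejects each $\varepsilon$-attack with probability at least $1-\beta$.

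**The Unfair Rule.** Choose a slack $\theta>0$, put $\delta=\varepsilon/\theta$, and draw $u\sim\gamma$. The lender uses
$$h_u(x)=\operatorname{sign}\big(a+\varepsilon s+\delta\langle u,z\rangle/\sqrt d\big).$$
If $\varepsilon\le1/4$, $\delta\le1/8$, and $\|u\|^2\le2d$, then Chebyshev's inequality gives
$$\mathrm{DP}(h_u)=\mathbb P\big(|a+\delta\langle u,z\rangle/\sqrt d|<\varepsilon\big)\ge2\varepsilon\,\mathbb P\big(\delta|\langle u,z\rangle|/\sqrt d\le1/4\big)\ge\varepsilon.\tag{3.1}$$
We condition on $\|u\|^2\le2d$ only at the end of the analysis.

For record $i$, set
$$t_i=|a_i|/\delta,\qquad b_i=t_i+\theta s_i\operatorname{sign}(a_i),\qquad v_i=\operatorname{sign}(a_i)z_i/\sqrt d.$$
The $v_i$ are independent $N(0,I/d)$ vectors and are independent of all $(a_j,s_j)$. Almost surely, record $i$ agrees exactly when the bit $B_i=\mathbb I(\langle u,v_i\rangle+b_i>0)$ equals one.

**The Sampler.** The sampler aims to keep record $i$ with a prescribed probability $p(a_i)\in(0,1)$. It sees all features, but it learns about $u$ only by *opening* records, that is, by reading their bits.

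Call record $i$ *active* if $t_i\le\log d$. Give it the tolerance $T_i=\theta+t_i/2$ and the priority function
$$\psi_i(f)=T_i^{-2}(1-f^2/T_i^2)^{-4}\quad(|f|<T_i),\qquad\psi_i(f)=\infty\quad(|f|\ge T_i).$$
After $k$ openings, let $U_k$ be the set of unopened active records. Let $V_k$ be the polyhedron of vectors consistent with the bits read so far. Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $\gamma$ conditioned on $V_k$, and put $f_{i,k}=\langle\mu_k,v_i\rangle$.

The sampler keeps each inactive record $i$ independently with probability $p(a_i)$. It then repeats the following steps until $U_k$ is empty.

1. Choose $j\in U_k$ maximizing $\psi_j(f_{j,k})$, breaking ties by index.
2. Compute the probability $q$ that $B_j=1$ under $\gamma$ conditioned on $V_k$. Then read $B_j$.
3. If $q\ge p(a_j)$, keep $j$ with probability $B_jp(a_j)/q$. Otherwise the step *fails*, and $j$ is kept with probability $p(a_j)$ regardless of $B_j$.

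The order depends only on the features and the earlier bits. Therefore, given the features and the first $k$ steps, $u$ follows $\gamma$ conditioned on $V_k$.

## 4 Stealthiness against All Detectors

Step 3 is the standard sequential coupling used to prove domination of product measures (see [15]). The difficulty is to prevent failures. Earlier bits reveal information about $u$, and a remaining record may come to look likely to disagree. The priority rule opens such a record in time.

**Lemma 5 (Ordering).** Condition on all $(a_i,s_i)$. Suppose that there are $n\le d^3$ active records, each with $T_i\ge d^{-1/3}$, and let $W=\sum_{i\in U_0}T_i^{-2}$. With probability at least $1-CW/d-o(1)$, we have $|f_{i,k}|<T_i$ for every $k$ and every $i\in U_k$.

The form of $\psi_i$ is borrowed from the barrier potential of Bansal and Spencer [16] for online vector balancing. Their algorithm chooses signs for vectors that arrive in a given order. Here the sampler has no control over the bits and chooses the order.

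**Proposition 6 (Thinning).** Let $d^{-1/3}\le\theta\le1/20$, $\varepsilon\le\theta/8$, and $\varepsilon N\le\theta^2d$. Suppose that
$$p(a)\le\begin{cases}1/2-2\theta,&|a|<32\varepsilon,\\ 1/2+2\theta,&|a|\ge32\varepsilon.\end{cases}\tag{4.1}$$
Given the features, and averaging over $u$, the records are kept independently with probabilities exactly $p(a_i)$. All kept records agree, except with probability $C\varepsilon N/(\theta^2d)+o(1)$.

For constant $p$, the features of the kept records are an exact independent sample, although the disagreeing records have been removed. This gives the attack below half disclosure. At and above one half, we take equality in (4.1), which leaves a shortage near $a=0$ that is too small to detect. Appendices B–D prove Lemma 5, Proposition 6, and Theorem 4(a).

## 5 Matching Detectors

For a width $\tau\le\varepsilon/2$, define four *cells* $\{x:s=s_0,\ 0<ya<\tau\}$, indexed by $s_0,y\in\{\pm1\}$. Each has probability $\tau/2$.

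**Lemma 7.** For every linear rule $h$ with $\mathrm{DP}(h)\ge\varepsilon$, there are a cell and a unit vector $w$ such that every agreeing record in that cell satisfies $\langle w,z\rangle>0$.

Thus, in some cell, the lender can publish at most about half of his records. If he must disclose clearly more than half, counting exposes him. Otherwise the detector must look for the hidden halfspace, while the lender uses his spare records to disguise it.

**A Monotone Statistic.** For a list $Y$ of $k$ vectors, let $A_Y$ be its Gram matrix with the diagonal set to zero. For $\Lambda>0$, define
$$F(Y)=\sup_{y\in\mathbb R^k}\big\{2\cdot\mathbf 1^\top y-y^\top(I+A_Y/\Lambda)y\big\}.$$
This equals $\mathbf 1^\top(I+A_Y/\Lambda)^{-1}\mathbf 1$ when the matrix is positive definite. Deleting a vector forces one coordinate of $y$ to be zero, so *deletions never increase $F$*. The next lemma shows that a hidden halfspace also lowers $F$.

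**Lemma 8.** Let $n'<d$ and $\Lambda=400\sqrt{n'd}$. Let $Y_k$ consist of the first $k$ of $n'$ independent standard Gaussian vectors in $\mathbb R^d$.

(i) There are numbers $\bar F_k$ with $|\bar F_{k+1}-\bar F_k|\le C$ such that, for all $k\le n'$ and $t>0$,
$$\mathbb P(|F(Y_k)-\bar F_k|>t)\le Cn'/t^2+2e^{-2n'}.$$

(ii) Fix a unit vector $w$. Obtain $Y^+$ from $Y_{n'}$ by replacing each component along $w$ by its absolute value. With probability at least $1-C/n'$,
$$F(Y^+)\le F(Y_{n'})-n'^2/(5\Lambda).$$

A surplus of $O(\lambda n')$ records raises $F$ by $O(\lambda n')$, and random fluctuations have order $\sqrt{n'}$. The halfspace lowers $F$ by order $n'^{3/2}/\sqrt d$, which dominates both once $n'$ is a large multiple of $\lambda^2d$. Appendices E and F prove the two lemmas and Theorem 4(b).

**Uniform Features.** The example in [1] draws its features from a cube. Theorem 4(a) also holds when $z$ is uniform on $[-\sqrt3,\sqrt3]^d$. Its proof uses only symmetry, identity covariance, concentration of $\|z\|$, and the bound $\mathbb Ee^{\langle y,z\rangle}\le e^{\|y\|^2/2}$.

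The first two detectors in Appendix F need only a symmetric density for $z$. For the cube, a fixed ratio $K/N\ne1/2$, and sufficiently small $\varepsilon$, the critical size is therefore again $\Theta(d/\varepsilon)$ below one half and $\Theta(1/\varepsilon)$ above it. Our matching upper bound near one half uses Gaussian features.

## 6 Conclusion

For linear rules with small parity gap in the Gaussian loan-check model, we determined how large a benchmark can be faked by withholding records. The disclosed fraction matters as much as the number of records. At a rate of 49%, an audit needs order $d/\varepsilon$ records, and at 51% it needs order $1/\varepsilon$. All three experiments in [1] disclose at most half of the data, although their real datasets lie outside our model.

Our detectors rely on the claimed rule, the linearity of the real rule, and a trustworthy value of $N$. Removing any of these leaves the attack valid, but we have not determined the critical size in those settings. We have also not optimized the constants or analyzed the running time of the sampler.

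# Appendix

## A Proof of Lemma 2

Approximating $J$ by its Moreau envelopes and using dominated convergence, we may assume that $J$ is finite and has a Lipschitz derivative. For Lipschitz $\varphi$, put
$$D(\varphi)=\mathbb E\varphi'(Y)-\operatorname{Cov}(Y,\varphi(Y)).$$
Integration by parts gives $D(\varphi)=\operatorname{Cov}(J'(Y),\varphi(Y))$. This is nonnegative for nondecreasing $\varphi$, since $J'$ is nondecreasing.

If $\varphi$ is $1$-Lipschitz, then both $\mathrm{id}+\varphi$ and $\mathrm{id}-\varphi$ are nondecreasing. Hence $|D(\varphi)|\le D(\mathrm{id})=1-\operatorname{Var}Y$. For each $y$, Stein's equation
$$\varphi'(t)-(t-\mathbb EY)\varphi(t)=\mathbb I(t\le y)-\mathsf G(y-\mathbb EY)$$
has a $1$-Lipschitz solution [17, Lemma 2.3]. Taking expectations at $t=Y$ proves the lemma. ∎

## B Proof of Lemma 5

We may assume that $d$ is large. Let $\mathcal F_k$ be generated by the features and the first $k$ bits read. Then $\mu_k=\mathbb E[u\mid\mathcal F_k]$ is a martingale with $\mu_0=0$, and $U_{k+1}$ is $\mathcal F_k$-measurable.

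**Increments.** The next bit has two possible values, so (2.1) gives
$$\mathbb P(\|\mu_{k+1}-\mu_k\|^2>2t\mid\mathcal F_k)\le2e^{-t}.\tag{B.1}$$
Consider also the run of the sampler with record $i$ removed. That run is independent of $v_i$ and satisfies (B.1). The two runs make the same choices until the full run opens $i$.

Put $\Delta_{i,k}=f_{i,k+1}-f_{i,k}$. On the event $i\in U_{k+1}$, this is the inner product of $v_i$ with an increment of the run without $i$. Therefore
$$\mathbb E\big[\mathbb I(i\in U_{k+1})\Delta_{i,k}^8\big]\le Cd^{-4}.\tag{B.2}$$
Let $\mathcal E$ be the event that $|\Delta_{i,k}|\le(\log d)^2/\sqrt d$ for all $k$ and all $i\in U_{k+1}$. The same comparison and a union bound give
$$\mathbb P(\mathcal E^c)\le4d^6e^{-(\log d)^2/2}.\tag{B.3}$$

**The Potential.** Let $M_k=\max_{i\in U_k}\psi_i(f_{i,k})$ be the priority of the record opened next. Define
$$\Psi_k=\sum_{i\in U_k}\psi_i(f_{i,k})+\frac12\sum_{l<k}M_l,$$
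so that $\Psi_0=W$. Let $\sigma$ be the first $k$ with $\Psi_k>d$, or $n$ if there is none. A violated tolerance makes the potential infinite, so it suffices to bound $\mathbb P(\Psi_\sigma>d)$.

Suppose that $\mathcal E$ holds, $k<\sigma$, and $i\in U_{k+1}$. We drop the indices for the moment. Since $\psi(f)\le d$,
$$1-f^2/T^2\ge(dT^2)^{-1/4}.$$
Since $dT^2\ge d^{1/3}$ and $d$ is large,
$$|\Delta|/T\le(\log d)^2(dT^2)^{-1/2}\le\tfrac16(dT^2)^{-1/4}.$$
Thus $1-y^2/T^2$ is at least half its initial value for all $y$ between $f$ and $f+\Delta$.

Differentiation gives $\psi''\le80\psi^{3/2}/T$. Taylor's theorem and the inequality $A^{3/4}B^{1/4}\le A+B$ now yield
$$\psi(f+\Delta)-\psi(f)-\psi'(f)\Delta\le\frac{C\psi(f)^{3/2}\Delta^2}{T}\le\frac{\psi(f)^2}{2d}+\frac{Cd^3\Delta^8}{T^4}.$$
Summed over $i\in U_{k+1}$, the first terms on the right contribute at most $M_k\Psi_k/(2d)\le M_k/2$. The opened record changes the potential by $-M_k+M_k/2$, which cancels this contribution. Hence, on $\mathcal E$,
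$$\Psi_\sigma\le W+X+S,\tag{B.4}$$
where
$$X=\sum_{k<\sigma}\sum_{i\in U_{k+1}}\psi_i'(f_{i,k})\Delta_{i,k},\qquad S=Cd^3\sum_{k<\sigma}\sum_{i\in U_{k+1}}\frac{\Delta_{i,k}^8}{T_i^4}.$$

**The Remainders.** A record with a small tolerance cannot wait long. If $k<\sigma$ and $i\in U_{k+1}$, then $M_l\ge T_i^{-2}$ for all $l<k$. Thus $d\ge\Psi_k\ge(k/2+1)T_i^{-2}$, which gives $k+1\le2dT_i^2$. By (B.2),
$$\mathbb ES\le Cd^3\sum_iT_i^{-4}\cdot2dT_i^2\cdot d^{-4}\le CW.$$

The sum $X$ is a stopped martingale, so $\mathbb EX=0$. Before time $\sigma$ we have $|\psi_i'|\le8\psi_i^{5/4}T_i^{-1/2}\le8d^2$. Together with (B.2), this bounds $\mathbb EX^2$ by a fixed polynomial in $d$. By Cauchy–Schwarz and (B.3),
$$|\mathbb E[X\mathbb I(\mathcal E)]|=|\mathbb E[X\mathbb I(\mathcal E^c)]|=o(1).$$
Now (B.4) gives $\mathbb E[\Psi_\sigma\mathbb I(\mathcal E)]\le CW+o(1)$. Markov's inequality and (B.3) complete the proof. ∎

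## C Proof of Proposition 6

Condition on the features and on all earlier bits and keeping decisions. Whether or not the current step fails, it keeps its record $j$ with probability exactly $p(a_j)$. The index $j$ is determined before the step. Induction on the number of unopened records shows that the keeping decisions have the stated product law.

It remains to bound the probability that a step fails or an inactive record disagrees. We may assume that $d$ is large. Put $m=\delta N$ and
$$\kappa=\frac{\varepsilon N}{\theta^2d}=\frac m{\theta d}\le1.$$
Both $t_i$ and $b_i$ have densities bounded by $2\delta$.

**Inactive Records.** We have $\|u\|^2\le2d$ with probability $1-o(1)$. For such $u$, the expected number of inactive records that disagree is at most
$$2m\int_{\log d}^\infty e^{-(t-1)^2/4}\,dt=o(1).$$

**Conditional Means.** The expected number $\mathbb En$ of active records is at most $2m\log d$. With probability $1-o(1)$, therefore, $n\le d^3$ and every active record has $0.9\le\|v_i\|\le1.1$. Moreover,
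$$\mathbb EW\le2m\int_0^\infty(\theta+t/2)^{-2}\,dt=4\kappa d.$$
By Lemma 5, except with probability $C\kappa+o(1)$,
$$b_j+f_{j,k}\ge t_j/2-2\theta\qquad\text{for all }k\text{ and }j\in U_k.\tag{C.1}$$

**Conditional Variances.** Given the features, $V_n$ is the set of vectors that produce the observed pattern of active bits. The conditional expectation of $\log(1/\gamma(V_n))$ is thus the entropy of that pattern. Write $\mathrm{Ent}$ for the binary entropy. By subadditivity and the independence of $b_i$ and $v_i$,
$$\mathbb E\log\frac1{\gamma(V_n)}\le\sum_{i=1}^N\mathbb E\,\mathrm{Ent}\big(\mathsf G(b_i/\|v_i\|)\big)\le2m\,\mathbb E\|v_1\|\int_{\mathbb R}\mathrm{Ent}(\mathsf G(y))\,dy\le Cm.$$
Except with probability $C\kappa$, this logarithm is at most $\theta d/20$. Since $V_n\subseteq V_k$, applying (2.1) to $\gamma$ then gives $\|\mu_k\|^2\le\theta d/10$ for all $k$.

The martingale $\mathbb E[\|u\|^2\mid\mathcal F_k]$ starts at $d$ and has variance at most $2d$. By Doob's inequality, it stays within $\theta d/10$ of $d$, except with probability $200/(\theta^2d)=o(1)$. On these events,
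$$\operatorname{tr}(I-\Sigma_k)=d-\mathbb E[\|u\|^2\mid\mathcal F_k]+\|\mu_k\|^2\le\theta d/5.$$

If $j\in U_k$, then $\Sigma_k$ equals the covariance in the run without $j$, and that run is independent of $v_j$. Apply (2.2) to that run with $t=(\log d)^2$, and take a union bound over at most $d^6$ pairs $(j,k)$. Outside a further event of probability $o(1)$, all $j\in U_k$ satisfy
$$1-\frac{v_j^\top\Sigma_kv_j}{\|v_j\|^2}\le\frac{2\theta d/5+3(\log d)^2}{0.81\,d}\le\theta.\tag{C.2}$$

**No Step Fails.** Apply Lemma 2 to the conditional law of $\langle u,v_j\rangle/\|v_j\|$. By (C.2), when record $j$ is opened,
$$q\ge\mathsf G\big((b_j+f_{j,k})/\|v_j\|\big)-\theta.$$
By (C.1), we always have $q\ge\mathsf G(-2\theta/0.9)-\theta\ge1/2-2\theta$. If $|a_j|\ge32\varepsilon$, then $t_j\ge32\theta$, so
$$q\ge\mathsf G(12\theta)-\theta\ge1/2+2\theta.$$
The last inequality holds because the normal density exceeds $1/4$ on $[0,0.6]$. By (4.1), no step fails, and every kept active record has $B_j=1$. ∎

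## D Proof of Theorem 4(a)

Write $c=c_\beta$, which will be chosen sufficiently small.

**Reductions.** The rule $\operatorname{sign}(a+\varepsilon s)$ has gap $2\varepsilon$ and disagrees with probability $\varepsilon$. Publishing its first $K$ records gives total variation distance at most $\varepsilon K$. We may therefore assume $\varepsilon K>\beta$.

Since $\varepsilon K^*\le d$ and $\varepsilon\le c$, both $d$ and $K$ exceed $\beta/c$. Also $\eta<1/40$, since otherwise $\varepsilon K\le1600c<\beta$.

If $N>4K$, ignore all but the first $4K$ records. This changes $\lambda$ by a factor of at most two, so the hypotheses persist with $4c$ in place of $c$. We thus assume $N\le4K$. Put $r=(\beta N)^{-1/2}\le\sqrt c/\beta$ and write $\bar p=\mathbb Ep(a)$.

**Case 1: $\eta\le-\max\{d^{-1/4},2r\}$.** Take $\theta=\lambda/10$ and $p\equiv1/2-2\theta$. Then
$$\bar p\ge K/N+r,\qquad\varepsilon N/(\theta^2d)\le400c.$$

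**Case 2: all other $\eta$.** Here $\lambda\le1/40$. Take $\theta=\lambda+r$, and define $p$ by equality in (4.1). Then
$$\bar p=1/2+2\theta-256\theta\varepsilon\ge1/2+\theta\ge K/N+r.$$
If $\eta\ge-d^{-1/4}$, then $\varepsilon K^*=\lambda^{-2}$ and $\varepsilon N\lambda^2\le4c$. Otherwise $\lambda<2r$ and $\varepsilon N\lambda^2\le4\varepsilon/\beta$. Since $\theta^4d\ge1$, in both situations
$$\varepsilon N/(\theta^2d)\le\varepsilon N\theta^2\le10c/\beta.$$

**The Benchmark.** For small $c$, the hypotheses of Proposition 6 hold in both cases. Publish the first $K$ kept records in their original order. If fewer than $K$ are kept, publish any $K$ records. The number kept is $\mathrm{Bin}(N,\bar p)$, so this shortage has probability at most $1/(4Nr^2)=\beta/4$.

Given no shortage, the published features are independent, with density $p(a)/\bar p$ relative to the honest law. In Case 1 this density is one. In Case 2 its $\chi^2$-divergence from the honest law is $\operatorname{Var}(p(a))/\bar p^2\le C\theta^2\varepsilon$. By Pinsker's inequality, the $K$-fold products are within total variation distance
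$$C\sqrt{K\theta^2\varepsilon}\le C\sqrt{c/\beta}.$$
By Proposition 6, all kept records agree except with probability $Cc/\beta+o(1)$.

Finally, draw $u$ conditioned on $\|u\|^2\le2d$ and leave the sampler unchanged. This changes the law of the benchmark by $o(1)$, and by (3.1) it gives an $\varepsilon$-attack. Since $d>\beta/c$, all these errors sum to at most $\beta$ when $c$ is small. ∎

## E Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** There are $s_0,y\in\{\pm1\}$ with $\mathbb P(h=y\mid s=s_0)\le1/2-\varepsilon/2$. Put $\alpha=ya$. Within group $s_0$, write $y$ times the score of $h$ as $w_0\alpha+\langle w,z\rangle+w_1$.

If $(w_0,w)=0$, then $h$ is constant on this group and never equals $y$. No record in the cell $(s_0,y)$ agrees, and any unit vector works.

Otherwise $w_0\alpha+\langle w,z\rangle$ has a symmetric density, which is bounded by $1/|w_0|$ when $w_0\ne0$. It exceeds $-w_1$ with probability at most $1/2-\varepsilon/2$. Hence $w_1<0$ and $|w_1|\ge|w_0|\varepsilon/2$. Throughout the cell we then have $w_0\alpha+w_1<0$, so agreement forces $\langle w,z\rangle>0$. If $w=0$, the claim is again vacuous. Otherwise we normalize $w$. ∎

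**Proof of Lemma 8(i).** Let $\Gamma_k$ be the Gram matrix of $Y_k$, and let $E_k$ be the event $\|\Gamma_k-dI\|\le15\sqrt{n'd}$. These events decrease with $k$. By (2.3), each fails with probability at most $2e^{-2n'}$. On $E_k$,
$$\|\Gamma_k\|\le16d,\qquad\|A_{Y_k}\|\le30\sqrt{n'd}\le\Lambda/10,\qquad0\le F(Y_k)\le2k.$$
Put $\tilde F_k=F(Y_k)$ on $E_k$ and $\tilde F_k=0$ otherwise, and let $\bar F_k=\mathbb E\tilde F_k$.

On $E_k$, set $R=(I+A_{Y_k}/\Lambda)^{-1}$ and $\ell=(\langle z_i,z_{k+1}\rangle/\Lambda)_{i\le k}$. On $E_{k+1}$, block inversion gives
$$0\le F(Y_{k+1})-F(Y_k)=\frac{(1-\ell^\top R\mathbf 1)^2}{1-\ell^\top R\ell}\le2(1-\ell^\top R\mathbf 1)^2.$$
Here the denominator is a Schur complement of a matrix whose eigenvalues are at least $0.9$.

Given $Y_k$ satisfying $E_k$, the variable $\ell^\top R\mathbf 1$ is a centered Gaussian with variance $(R\mathbf 1)^\top\Gamma_k(R\mathbf 1)/\Lambda^2\le1$. Hence
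$$\mathbb E(\tilde F_{k+1}-\tilde F_k)^2\le C+8n'^2e^{-2n'}\le C.$$
This bounds $|\bar F_{k+1}-\bar F_k|$. Since $\tilde F_k$ is symmetric in its arguments, the Efron–Stein inequality gives
$$\operatorname{Var}\tilde F_k\le k\,\mathbb E(\tilde F_k-\tilde F_{k-1})^2\le Ck.$$
Chebyshev's inequality proves (i). ∎

**Proof of Lemma 8(ii).** Write $z_i=\xi_iw+z_i^\perp$ with $z_i^\perp\perp w$. Let $A^\perp$ be the Gram matrix of the $z_i^\perp$ with its diagonal set to zero, and put
$$H=I+\big(A^\perp-\operatorname{diag}(\xi_i^2)\big)/\Lambda.$$
By (2.3) in dimension $d-1$ and Chebyshev's inequality, with probability at least $1-C/n'$,
$$\|A^\perp\|\le30\sqrt{n'd},\quad\|\xi\|^2\le2n',\quad\Big|\sum_i\xi_i\Big|\le0.04n',\quad\sum_i|\xi_i|\ge0.7n'.$$
On this event $\|H-I\|\le1/10$, so $R=H^{-1}$ satisfies $\|R-I\|\le1/9$.

Let $\xi^+=(|\xi_i|)_i$. The matrices defining $F(Y_{n'})$ and $F(Y^+)$ are $H+\xi\xi^\top/\Lambda$ and $H+\xi^+(\xi^+)^\top/\Lambda$. The Sherman–Morrison formula gives
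$$F(Y_{n'})-F(Y^+)=\frac{(\mathbf 1^\top R\xi^+)^2}{\Lambda+(\xi^+)^\top R\xi^+}-\frac{(\mathbf 1^\top R\xi)^2}{\Lambda+\xi^\top R\xi}.$$
Both denominators lie in $[\Lambda,1.01\Lambda]$. Also,
$$\mathbf 1^\top R\xi^+\ge(0.7-\sqrt2/9)n'\ge0.54n',\qquad|\mathbf 1^\top R\xi|\le(0.04+\sqrt2/9)n'\le0.2n'.$$
The difference is therefore at least $n'^2/(5\Lambda)$. ∎

## F Proof of Theorem 4(b)

Choose a large constant $L\ge9$ depending on $\beta$, put $\lambda_0=1/(2\sqrt L)$, and then choose $C_\beta\ge4L$ sufficiently large. Each detector below rejects if any published record disagrees.

To analyze an attack, condition on its rule $h$. Call a record *usable* if it lies in the cell of Lemma 7 and satisfies $\langle w,z\rangle>0$. Because $h$ is chosen before the data, the number of usable records is $\mathrm{Bin}(N,\tau/4)$. Given this number, their vectors $z$ are independent Gaussians conditioned on the halfspace. Unless the attack is rejected immediately, it publishes only usable records in that cell.

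**Counting Detector: $\eta\ge d^{-1/4}$.** Take $\tau=\varepsilon/2$. Reject if some cell contains fewer than $(1+\eta)N\varepsilon/8$ published records.

An honest cell count has mean $(1+2\eta)N\varepsilon/8$, while the number of usable records has mean $N\varepsilon/8$. Both variances are at most $N\varepsilon/4$. By Chebyshev's inequality, both error probabilities are at most $C/(\eta^2N\varepsilon)\le C/C_\beta$.

In the remaining cases $\eta<d^{-1/4}$, so $K^*=\lambda^2d/\varepsilon$.

**Halfspace Detector: $\lambda>\lambda_0$.** Take $\tau=\varepsilon/2$. Reject if the published vectors $z$ of some cell lie in an open halfspace through the origin. This includes the case of an empty cell. By Lemma 7, every attack is rejected.

An honest cell has expected size at least $C_\beta\lambda_0^2d/4$. By Chebyshev's inequality and Wendel's theorem, the honest benchmark is rejected with probability at most $\beta$ when $C_\beta$ is large.

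**Monotone Detector: $\lambda\le\lambda_0$.** Set
$$\nu=L\lambda^2d,\qquad\tau=2\nu/K\le\varepsilon/2,\qquad n=\lfloor(1-\lambda)\nu\rfloor,\qquad n'=\lceil(1+4\lambda)\nu\rceil.$$
Then $\lambda^2\nu\ge L$, $n'\le2\nu\le d/2$, and $n'-n\le6\lambda n'$. Use $\Lambda$ and $\bar F_k$ from Lemma 8, and put
$$g=\frac{n'^2}{5\Lambda}=\frac{n'^{3/2}}{2000\sqrt d}.$$
Since $n'\ge L\lambda^2d\ge L\sqrt d$,
$$g\ge\sqrt L\,\lambda n'/2000,\qquad g\ge L\sqrt{n'}/2000.$$
For large $L$, Lemma 8(i) gives $|\bar F_{n'}-\bar F_n|\le g/4$. It also shows that a deviation larger than $g/4$ has probability at most $C/L$.

The detector rejects if some cell has fewer than $n$ published records, or if their vectors $z$ have $F<\bar F_n-g/3$.

An honest cell count has mean $\nu$, so it is at least $n$ except with probability $1/(\lambda^2\nu)\le1/L$. The first $n$ vectors in the cell have $F\ge\bar F_n-g/4$ except with probability $C/L$. By monotonicity, the whole cell then satisfies the same bound. Thus the honest benchmark is accepted with probability at least $1-C/L$.

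Under an attack, $K/N\ge1/2-\lambda$ and $\lambda\le1/6$ bound the expected number of usable records by
$$N\tau/4\le\nu/(1-2\lambda)\le(1+3\lambda)\nu.$$
Except with probability $C/L$, there are at most $n'$ of them. Add independent vectors from the same conditional law to obtain a list distributed as $Y^+$. By monotonicity and Lemma 8, except with probability $C/L$, *every* sublist $Y$ of the usable vectors satisfies
$$F(Y)\le F(Y^+)\le\bar F_{n'}+g/4-g\le\bar F_n-g/2.$$
The attack is then rejected, whichever records it selects. Taking $L$ large makes both error probabilities at most $\beta$. ∎
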